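# Shattering Random Points with Higher-Order Neurons: Bias Costs Capacity Only for One or Three Reads

Claude

*Autonomous unpublished manuscript*

**Abstract**

A higher-order neuron is read-$k$ if each of its $n$ input variables occurs in at most $k$ monomials. Such neurons are known to shatter specially constructed sets of order $n\log n$ points. We ask how many random points they shatter, and whether the coding of the inputs matters. For multilinear neurons of fixed degree $s$, counting allows at most $(1-1/s+o(1))kn\log n$ points. We show that random points with independent, identically distributed, bounded coordinates of mean zero attain this bound. If the mean is not zero, as for inputs from $\{0,1\}$, they attain it if and only if $k$ is neither 1 nor 3. For $k=1$ we determine the smaller threshold exactly. When the degree is unrestricted, the threshold is $(1+o(1))kn\log n$ for every fixed $k$, whatever the mean.

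## 1 Introduction

A higher-order neuron computes a weighted sum of monomials, and training may change the monomials as well as the weights. Schmitt [12] (see also [13]) measured the sparseness of such a neuron by the largest number $k$ of monomials containing any one variable. For individual degree $d$ he bounded the Vapnik-Chervonenkis (VC) dimension from above by $O(kn\log(dkn))$, and from below by $\Omega(n\log n)$ and $\Omega(k^{0.63}n)$. The super-linear bound comes from the freedom to choose the monomials. It is proved on a set of points designed to reveal which monomial contains which variable.

This paper asks how much of that freedom can be used on typical points. For a fixed set of monomials, the capacity is at most linear in the number of weights, by Cover's count [4]. For neurons containing all monomials up to a given degree, see [2]. Poirazi and Mel [11] argued, by counting and experiment, that the choice of product terms adds to the capacity of a quadratic classifier. Xu, Ohzeki and Kabashima [18] studied selection among independent features by the replica method. We know of no rigorous super-linear bound for read-$k$ neurons on random points. The candidate monomials are dependent, and they compete for the same variables.

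The answer depends on $k$ in an unexpected way. Consider multilinear read-$k$ neurons of degree at most $s$, and let $m^*=(1-1/s)kn\log n$, with logarithms to base 2. We prove the following.

- If the inputs have mean zero, or if $k\notin\{1,3\}$, then $m^*$ is a sharp threshold. Below it every dichotomy of a random sample is induced, and above it almost none is.
- If the mean is not zero and $k=1$, there is a smaller sharp threshold, given by a Gaussian integral.
- If the mean is not zero and $k=3$, then for some $\delta>0$ almost no dichotomy of $(1-\delta)m^*$ points is induced.

For example, read-once quadratic neurons shatter about $0.5\,n\log n$ uniformly random points of $\{-1,1\}^n$, but only about $0.268\,n\log n$ points of $\{0,1\}^n$. Read-twice quadratic neurons shatter about $n\log n$ points of either cube.

The reason is that a monomial in biased variables has a linear component. The linear part of a neuron has too few parameters to fit $n\log n$ labels, so it acts as noise. It disappears when the weights meeting at each variable sum to zero. One nonzero weight cannot do this. Three weights can, but only if their sizes are so uneven that the heavy monomials are asked to carry more information than they have. Two weights, or four or more, avoid both problems.

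Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the lower bounds. For the latter we choose monomials one at a time so that the outputs follow a Brownian motion conditioned to end positive, the process of Föllmer [6]. Controlled diffusions have been used for perceptrons with independent features in [5, 7, 8, 19], and [19] also ends by repairing small deficits. Greedy selection with decreasing weights is known from sparse regression codes [16]. Our Lemma 8 is a sharp-constant analogue, for dependent features, of results on the geometry of random polytopes [9].

## 2 Basic Definitions

A *higher-order neuron* is a real polynomial $p$ in $x_1,\dots,x_n$. Its *structure* is its set of nonconstant monomials. It is *read-$k$* if each variable occurs in at most $k$ of them. Let $\mathcal N$ be the class of read-$k$ neurons of individual degree one and total degree at most $s$. We identify the monomial $x_B=\prod_{a\in B}x_a$ with the set $B$. A neuron *induces* the dichotomy $y\in\{-1,1\}^m$ of $m$ points if it is nonnegative exactly at the points with $y_i=1$. The points are *shattered* by a class if it induces every dichotomy.

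Fix $k\ge1$, $s\ge2$ and a distribution $\nu$ on $\mathbb R$ with bounded support and positive variance. Scaling the inputs preserves $\mathcal N$, so we assume that $\nu$ has variance 1 and write $\mu$ for its mean. A *sample of load $\alpha>0$* consists of $m=(\alpha+o(1))n\ln n$ independent points with distribution $\nu^n$. Put
$$h=k(1-1/s),\qquad \ell=\ln n .$$
The letters $C,c$ denote positive constants, $\tilde O$ hides powers of $\ell$, and "with high probability" means with probability tending to 1.

A function $f$ of the inputs is also regarded as the vector $(f(1),\dots,f(m))$ of its values on the sample. Products of vectors are componentwise. We write $|f|$ for the Euclidean norm of this vector and $\|f\|$ for the norm in $L^2(\nu^n)$.

Let $z_a=x_a-\mu$. The products $z_T=\prod_{a\in T}z_a$ are orthonormal, and the *terms* of a neuron are the summands of its expansion in this basis. For $|B|=s$ define $\chi_B$ by
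$$x_B=\mu^s+\mu^{s-1}\sum_{a\in B}z_a+v\chi_B,\qquad v^2=\sum_{q=2}^s\binom sq\mu^{2s-2q}. \tag{1}$$
Then $\|\chi_B\|=1$. The ratio of the variances of the linear and the nonlinear part of $x_B$ is
$$\rho=s\mu^{2s-2}/v^2 .$$
For $\mu\ne0$ we have $1/\rho=\sum_{q\ge2}\frac1q\binom{s-1}{q-1}\mu^{2-2q}$, so $\rho$ decreases to 0 as $s$ grows. If $|B\cap B'|=j$, the correlation of $\chi_B$ and $\chi_{B'}$ is
$$c_j=v^{-2}\sum_{q\ge2}\binom jq\mu^{2s-2q}\le\frac{j(j-1)}{s(s-1)}. \tag{2}$$

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The function $\psi=-\ln\Phi$ satisfies $0<\psi''<1$. Hence
$$\gamma(\theta)=\mathbb E\,\psi(\sqrt\theta\,G)$$
is continuous and strictly increasing, with $\gamma(0)=\ln2$.

Let $W$ be a Brownian motion and $\Phi_t(x)=\Phi(x/\sqrt{1-t})$. Define $Y$ by $Y_0\sim N(0,\theta)$ and $dY_t=dW_t+(\ln\Phi_t)'(Y_t)\,dt$. Up to time $t$, its law has density $\Phi_t(Y_t)/\Phi(Y_0)$ with respect to Brownian motion started at $Y_0$. Its *energy* is $K(t)=\mathbb E[(\ln\Phi_t)'(Y_t)^2]$.

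By Itô's formula, $\frac12\int_0^tK=\gamma(\theta)+\mathbb E\ln\Phi_t(Y_t)$, and the drift is a martingale with diffusion coefficient $(\ln\Phi_t)''(Y_t)$. Therefore
$$\int_0^1K=2\gamma(\theta),\qquad K(0)>0,\qquad 0\le K'(t)\le(1-t)^{-2}. \tag{3}$$
For $\theta=0$, the number $I(t)=\frac12\int_0^tK$ is the relative entropy of $Y_t$ with respect to $N(0,t)$, and
$$K(t)=\frac{r(t)}{\sqrt{1-t}},\qquad r(t)=\mathbb E\,R(tG^2),\qquad \frac1{R(x)}=2\int_0^1\frac{e^{-xu^2/2}}{1+u^2}\,du. \tag{4}$$
To see (4), put $V=W_t/\sqrt{1-t}$. By symmetry, $(1-t)K(t)$ is the expectation of $\varphi^2/(\Phi(1-\Phi))$ at $V$. By Owen's integral for $\Phi(1-\Phi)$ [10], this equals $\mathbb E[e^{-V^2/2}R(V^2)]$. Now absorb the exponential into the density of $V$.

## 3 Upper Bounds

In this section we derive the counting bound and show that biased inputs fall short of it for $k=1$ and $k=3$.

**Theorem 1** *In each of the following cases, with high probability $\mathcal N$ induces only $o(2^m)$ dichotomies on a sample of load $\alpha$:*

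*(a) $\alpha>h/\ln2$;*

*(b) $k=1$ and $\alpha>h/\gamma(\rho)$;*

*(c) $k=3$, $\mu\neq0$ and $\alpha>h/\ln2-\delta$, where $\delta>0$ depends only on $\nu$ and $s$.*

The proof uses three lemmas. Call a monomial of a structure *regular* if it has degree $s$ and shares at most one variable with each other monomial.

**Lemma 2** *There are at most $n^{(s-1)j+o(n)}$ sets of $j\le kn$ monomials of degree at most $s$. The class $\mathcal N$ has at most $n^{hn+o(n)}$ structures, and each induces $e^{o(m)}$ dichotomies. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, at most $n^{(h-c)n}$ structures have $\varepsilon n$ or more irregular monomials.*

**Proof.** There are at most $s^jn^D$ lists of $j$ monomials whose degrees sum to $D$. Since $j!\ge n^je^{-n}$, there are at most $e^{O(n)}n^{D-j}$ such sets. We always have $D\le sj$, and in a structure also $D\le kn$, so that $D-j\le hn$. A fixed structure has $O(n)$ weights and induces $(Cm/n)^{O(n)}=e^{o(m)}$ dichotomies [4].

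If $\varepsilon n/2$ monomials have degree less than $s$, then $D-j\le hn-\varepsilon n/(2s)$. Suppose instead that $\varepsilon n/2$ monomials share two variables with another one. Each monomial meets only $O(1)$ others. So in every ordering, at least $cn$ monomials contain two variables of an earlier one. Given the first of these variables, there are $O(1)$ choices for the second. Thus there are only $e^{O(n)}n^{D-cn}$ lists. □

From now on the labels $y_i$ are independent fair signs. Let $p\in\mathcal N$ with $\|p\|=1$, and let $\mathcal A$ be a subset of its structure. Write $p_{\mathcal A}$ for the sum of those terms $\hat p(T)z_T$ for which $|T|\le1$ or $T$ lies in a member of $\mathcal A$.

Let $P^n$ be the empirical distribution of the pair $(yp_{\mathcal A},\,y(p-p_{\mathcal A}))$ on the labelled sample. Let $Q^n$ be its distribution at a fresh labelled point. A subscript 1 denotes the first marginal, and $D(\cdot\|\cdot)$ is relative entropy.

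**Lemma 3** *There are events $\mathcal E_n$ of probability $1-o(1/n)$ with the following property. For infinitely many $n$, choose a labelled sample in $\mathcal E_n$ and any $p$ and $\mathcal A$ with $|\mathcal A|\le(\lambda+o(1))n$. Then $P^n$ and $Q^n$ are tight, and $Q^n$ has uniformly subgaussian tails. Any limits $P,Q$ along a common subsequence satisfy*
$$\alpha D(P\|Q)\le h,\qquad \alpha D(P_1\|Q_1)\le(s-1)\lambda .$$

**Proof.** For a read-$k$ set $\mathcal A$, consider the span of the $z_T$ with $|T|\le 1$ or $T$ inside a member of $\mathcal A$. It has dimension $O(n)$. These sets $T$ split into $O(1)$ classes of pairwise disjoint sets. By the inequalities of Hoeffding and Hölder, $\mathbb Ee^{cf^2}\le2$ for every $f$ in the span with $\|f\|\le1$. A union bound over the $e^{O(m)}$ spans and $\frac12$-nets of their unit spheres shows that, with probability at least $1-e^{-m}$,
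$$|f|^2\le Cm\|f\|^2\quad\text{on all these spans.} \tag{5}$$
This gives tightness.

Let $A=\ln\ln\ln n$, and let $F$ be $A$-Lipschitz with support in $[-A,A]^2$. For fixed $F,p,\mathcal A$, Markov's inequality shows that
$$\int F\,dP^n\le\ln\int e^F\,dQ^n+t \tag{6}$$
fails with probability at most $e^{-tm}$. Take a union bound over all structures, all their subsets, $(1/\ell)$-nets of the unit balls of the spans, and a $(1/A)$-net of the functions $F$. Apart from the structure there are $e^{o(m)}$ choices. By (5), passing to the nets changes both sides of (6) by $o(1)$. So with probability $1-o(1/n)$, inequality (6) holds for all choices with $t=h/\alpha+o(1)$.

For functions of the first coordinate alone, we need only enumerate $\mathcal A$ and a net of its span. By Lemma 2 we may then take $t=(s-1)|\mathcal A|/(\alpha n)+o(1)$. Both claims follow from the variational formula $D(P\|Q)=\sup_F(\int F\,dP-\ln\int e^FdQ)$, in which compactly supported Lipschitz functions suffice. □

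**Lemma 4** *For each such $p$ there is a set $U$ of $o(n)$ variables with the following property. If $\mathcal A$ contains all monomials meeting $U$, then every limit $Q$ is the law of $(H+\sigma_0G_0,\sigma G)$, where $H$ is symmetric, $G_0$ and $G$ are standard normal, and the three are independent. Along a subsequence, $\sigma=\lim\|p-p_{\mathcal A}\|$, and $\sigma_0$ is the limiting norm of the sum of the nonconstant terms of $p_{\mathcal A}$ that avoid $U$.*

**Proof.** Let $U_0$ consist of the at most $s\sqrt n$ variables in terms with $|\hat p(T)|>n^{-1/4}$. Obtain $U_{j+1}$ by adding to $U_j$ the variables of all monomials that meet it. A given term meets both $U_j$ and its complement for at most one $j$. Hence for some $j\le\ln\ell$ the sum of these crossing terms has norm $o(1)$. Put $U=U_j$. Then $|U|\le C^{j+1}\sqrt n=o(n)$.

The terms inside $U$, multiplied by the label, give $H$. The nonconstant terms avoiding $U$ are independent of them. They are orthogonal, uniformly $o(1)$, and have a dependency graph of bounded degree. By the central limit theorem for such sums [1], applied to linear combinations, their two parts converge to independent Gaussians. □

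**Proof of Theorem 1.** By Markov's inequality, it suffices to show that a random $y$ is induced with probability $o(1)$. Part (a) follows from Lemma 2.

If (b) fails, this probability exceeds $1/n$ for infinitely many $n$. If (c) fails for every $\delta$, then (a) and a diagonal choice give the same conclusion at load $\alpha=h/\ln2$. In either case choose labelled samples in $\mathcal E_n$ and neurons $p$ inducing $y$, with $\|p\|=1$. We pass to subsequences without further comment. Every limit $P$ is supported on the half-plane $u_1+u_2\ge0$.

Suppose that $\mathcal A$ has size $o(n)$ and contains the monomials meeting $U$. Then $P_1=Q_1$ by Lemma 3. Moreover $\sigma>0$. Otherwise $u_2=0$ under $Q$, hence also under $P$. The symmetric law $Q_1$, which then has second moment 1, would be supported on $[0,\infty)$.

(b) Let $\mathcal A$ consist of the monomials meeting $U$. Since $k=1$, the other monomials have disjoint variables, so their linear parts do not cancel. Thus $\sigma_0^2\ge\rho\sigma^2$. Given $u_1$, the half-plane has $Q$-probability $\Phi(u_1/\sigma)$. The chain rule and Jensen's inequality yield
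$$h/\alpha\ \ge\ D(P\|Q)\ \ge\ \mathbb E\,\psi\big((H+\sigma_0G_0)/\sigma\big)\ \ge\ \gamma(\sigma_0^2/\sigma^2)\ \ge\ \gamma(\rho),$$
a contradiction.

(c) Here $2^m=n^{hn+o(n)}$. By the last part of Lemma 2, the samples can be chosen so that $p$ has $o(n)$ irregular monomials. Let $\mathcal A_0$ consist of these and of the monomials meeting $U$. Let $\mathcal A_1$ consist of all monomials that meet a member of $\mathcal A_0$. Both sets have size $o(n)$.

Since $\sigma>0$ for $\mathcal A_1$, the limit law of $yp$ has no atom. It is also symmetric. So for every $\mathcal A$ the half-plane has $Q$-probability $\frac12$. As $D(P\|Q)\le\ln2$, the law $P$ must be $Q$ conditioned on the half-plane. For $\mathcal A_1$ this says that $dP_1/dQ_1=2\Phi(u_1/\sigma)$. But $P_1=Q_1$, so $Q_1$ is concentrated at 0 and
$$\|p_{\mathcal A_1}\|\to0. \tag{7}$$

Write the weight of a regular monomial $B$ as $w_B/v$. The terms of $p$ of order at least two inside $B$ sum to $w_B\chi_B$. By (7), the $w_B^2$ sum to $o(1)$ over $\mathcal A_1\setminus\mathcal A_0$, and to $1-o(1)$ over the monomials outside $\mathcal A_1$. There are at most $N=3n/s$ of the latter.

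For each variable $a$, let $\omega(a)\in\mathbb R^3$ list the numbers $\sqrt N w_B$ with $a\in B\notin\mathcal A_1$, padded with zeros. If $\omega(a)\ne0$, then $a$ lies in no member of $\mathcal A_0$, and the coefficient of $z_a$ in $p$ is $\mu^{s-1}v^{-1}\sum_{B\ni a}w_B$. The empirical distribution of the $\omega(a)$ has bounded second moments. By (7) and $\mu\ne0$, it converges to the law of a triple with
$$\omega_1+\omega_2+\omega_3=0 .$$

Let $g_n$ be the decreasing rearrangement on $(0,1)$ of the $3n$ numbers $\omega_j(a)^2$. We may assume that $g_n\to g$ almost everywhere and that $\int_0^\lambda g_n\to q(\lambda)$ for each $\lambda$.

Now let $\mathcal A$ consist of $\mathcal A_1$ and the $\lfloor\lambda N\rfloor$ heaviest other monomials, or all of them if there are fewer. By Lemma 4 and (7), $Q$ is the law of $(\sqrt q\,G_0,\sqrt{1-q}\,G)$ with $q=q(\lambda)$. Conditioning on the half-plane gives $D(P_1\|Q_1)=I(q)$. Lemma 3 therefore yields $I(q(\lambda))\le\lambda\ln2$, that is,
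$$q(\lambda)\le q_*(\lambda):=I^{-1}(\lambda\ln2).$$
In particular, no mass escapes at $\lambda=0$. So $q(\lambda)=\int_0^\lambda g$, the function $g$ is bounded, and $\int_0^1g=1$.

Since $g$ is nonnegative and decreasing, $q\le q_*$ implies $\int g^2\le\int gq_*'$. By (4) we have $r\ge R(0)=2/\pi$. With the Cauchy-Schwarz inequality we obtain
$$\int_0^1g^2\le\int_0^1(q_*')^2=2\ln2\int_0^1\frac{dt}{K(t)}\le\frac{2\pi\ln2}{3}<1.46 .$$
On the other hand, three numbers with sum zero satisfy $\sum\omega_j^4=\frac12(\sum\omega_j^2)^2$. Hence
$$3\int_0^1g^2=\mathbb E\sum_j\omega_j^4\ge\frac12\Big(\mathbb E\sum_j\omega_j^2\Big)^2=\frac92 .$$
Thus $\int g^2\ge1.5$, a contradiction. □

## 4 Lower Bounds

We now show that parts (a) and (b) of Theorem 1 give the exact thresholds, except in the case covered by part (c).

**Theorem 5** *In each of the following cases, with high probability $\mathcal N$ shatters a sample of load $\alpha$:*

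*(a) $\alpha<h/\gamma(\rho)$;*

*(b) $k\notin\{1,3\}$ and $\alpha<h/\ln2$.*

Fix $0<\varepsilon<1/2$ and put
$$\tau=\sqrt{2(1-\varepsilon)(s-1)\ell},\qquad\eta=e^{-\sqrt\ell}.$$
Thus $\eta=n^{-o(1)}$, but $\eta$ is smaller than every power of $1/\ell$. Set aside two disjoint sets $D_1,D_2$ of $n_0=\lfloor\varepsilon n/2\rfloor$ variables each. Let $D_0$ consist of the other $n'$ variables. We begin with some routine properties of the sample.

**Lemma 6** *With high probability the following hold.*

*(i) $|\sum_if(i)|\le n^{2/3}$ whenever $f=z_T$ with $1\le|T|\le2s$, or $f=\chi_B\chi_{B'}$ or $f=(\chi_B^2-1)(\chi_{B'}^2-1)$ with $B\cap B'=\emptyset$.*

*(ii) The $m\times n$ matrix with columns $z_a$ has operator norm at most $C\sqrt m$.*

*(iii) $\sum_{|B|=s}\langle u,\chi_B\rangle^2\le\ell^2n^s|u|^2$ for all $u\in\mathbb R^m$.*

*(iv) For all $i,i'$, the averages of $z_a(i)$ and of $z_a(i)z_a(i')-\delta_{ii'}$ over each $D_j$ are $O(\sqrt{\ell/n})$.*

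**Proof.** Parts (i) and (iv) follow from Hoeffding's inequality, and (ii) from the argument for (5). For (iii), consider the average of the matrices $\chi_B\chi_B^{\mathsf T}$. Its diagonal is bounded. The second moment of an off-diagonal entry is the average of $c_{|B\cap B'|}^2$, which is $O(n^{-2})$ because $c_0=c_1=0$. So the off-diagonal part has expected squared Frobenius norm $O(\ell^2)$, and Markov's inequality applies. □

The next lemma finds a monomial that is well correlated with a given vector. Its failure probability is small enough to treat all dichotomies at once. The $o(1)$ terms in its statement are uniform.

**Lemma 7** *Let $\exp(n^{1+o(1)})$ pairs $(u,\mathcal B)$ be given. In each, $u\in\mathbb R^m$ is a fixed unit vector with $|u|_\infty\le n^{-1/2+o(1)}$, and $\mathcal B$ is a family of $s$-sets determined by the sample points $i$ with $u_i=0$. With high probability, for every pair with $|\mathcal B|\ge n^{s-o(1)}$ there is $B\in\mathcal B$ with $\langle u,\chi_B\rangle\ge\tau$.*

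**Proof.** Fix a pair and condition on the points with $u_i=0$. Choose a prime $L$ between $n^{\varepsilon/2}$ and $2n^{\varepsilon/2}$. Form disjoint groups of $g=\lfloor n/(sL)\rfloor$ variables, indexed by $\{1,\dots,s\}\times\mathbb Z_L$. The groups with first index $j$ make up *side* $j$.

For $q,q'\in\mathbb Z_L$, a *cell* consists of the sets having one variable in each of the groups $(j,q+jq')$. Two cells share at most one group, and each group is used by $L$ cells. By averaging over random groupings, we can fix one for which the mean density of $\mathcal B$ in the $L^2$ cells is $n^{-o(1)}$. Define
$$M=\max_{\mathcal H}\sum_{B\in\mathcal H}\big(\langle u,\chi_B\rangle-\tau\big),$$
where $\mathcal H\subseteq\mathcal B$ is formed by taking pairwise disjoint sets within each cell. It suffices to show that $M>0$.

We first bound $\mathbb EM$. Call $B\in\mathcal B$ *good* if $\langle u,\chi_B\rangle\ge\tau+1$. We use Kolmogorov's exponential bounds [14]: a sum of variance 1 of independent centred variables bounded by $o(1/x)$ exceeds $x\to\infty$ with probability $e^{-(1+o(1))x^2/2}$. So a set is good with probability $p_0=e^{-\tau^2/2}n^{o(1)}$. Apply the same bound to $\langle u,\chi_B+\chi_{B'}\rangle$. Two sets sharing $j\ge1$ variables are then both good with probability at most
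$$p_0^2\,e^{\tau^2c_j/(1+c_j)}n^{o(1)}\le p_0^2\,n^{(1-\varepsilon)(j-1)+o(1)}\le p_0^2\,g^{j-1}n^{o(1)}.$$
Here $c_j/(1+c_j)\le(j-1)/(2s-2)$ follows from (2) and $(s-j)(s-j-1)\ge0$.

Consider a cell in which $\mathcal B$ has density $\delta$. Let $Z$ count its good sets, and let $Z'$ count the ordered pairs of intersecting good sets, including equal ones. Then $\mathbb EZ=\delta g^sp_0$ and $\mathbb EZ'\le g^{2s-1}p_0^2n^{o(1)}$. By Turán's theorem, the cell has at least $Z^2/Z'$ disjoint good sets. By Cauchy-Schwarz, this number has mean at least $(\mathbb EZ)^2/\mathbb EZ'\ge\delta^2gn^{-o(1)}$. Summing over the cells gives
$$\mathbb EM\ge Ln^{1-o(1)}. \tag{8}$$

Next we prove concentration. As a function of the sample entries on side $j$, the variable $M$ is a maximum of affine functions. By (1), their gradients have squared norm
$$v^{-2}\sum_{a\text{ on side }j}\Big|\,u\sum_{B\in\mathcal H,\ B\ni a}(x_{B\setminus a}-\mu^{s-1})\Big|^2. \tag{9}$$
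For each $a$, the sets $B\setminus a$ are pairwise disjoint and number at most $L$. If (i) holds, (9) is therefore at most $Cn|u|_\infty^2(Lm+L^2n^{2/3})\le Ln^{1+o(1)}$. It is always at most $n^2$.

Let $M_j$ be the conditional expectation of $M$ given sides $1,\dots,j$. It is convex in side $j$. Suppose that the data revealed before side $j$ come from a sample satisfying (i). Redraw the sides after $j$ at all $m$ points. By Hoeffding's inequality, (i) still holds except with probability $e^{-n^{1/4}}$. For a given $\mathcal H$, (9) involves neither side $j$ nor the points with $u_i=0$. It follows that $M_j$ has squared Lipschitz constant at most $Ln^{1+o(1)}$ in side $j$.

By Talagrand's inequality [15], a convex $A$-Lipschitz function of independent bounded variables deviates from its mean by $t$ with probability at most $Ce^{-ct^2/A^2}$. Apply this to each $M_j$ with $t=\mathbb EM/(2s)$. By (8), the probability that (i) holds and $M=0$ is at most $\exp(-Ln^{1-o(1)})$. A union bound over the pairs completes the proof. □

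Let $V_1,\dots,V_s$ be disjoint sets of variables. Write $\bar z_j$ for the average of $z_a$ over $V_j$, and $\bar\chi$ for the average of $\chi_B$ over $V=V_1\times\dots\times V_s$. The vector $\bar\chi$ is a linear combination of products of at least two $\bar z_j$. Together with (ii), this gives
$$|\bar\chi(i)|\le C\sum_j\bar z_j(i)^2,\qquad|\bar z_j|^2\le Cm/|V_j|. \tag{10}$$

**Lemma 8** *With high probability the following holds for all disjoint $V_1,\dots,V_s$ of size at least $\eta n$, and all $b\in\mathbb R^m$ with $|b|\le\tau$ and $|b|_\infty\le1/(\eta\sqrt n)$. There is a distribution $\pi$ on $V$, with marginals $\pi_j$, such that*
$$|\mathbb E_\pi\chi_B-\bar\chi-b|+\sum_j|\pi_j-\mathrm{unif}(V_j)|_1\le\eta .$$
*Moreover, for each $f\in[-1,1]^m$, with $\pi$-probability $1-O(\eta)$ both $|\langle f,\chi_B\rangle|$ and $|\langle f,\chi_B^2-1\rangle|$ are at most $\eta m$.*

**Proof.** Let $|u|\le1$, and let $\phi$ map the variables to $[-1,1]$, with average $\bar\phi_j$ on $V_j$. By the minimax theorem, it suffices to find for each $u$ and $\phi$ some $B=(a_1,\dots,a_s)\in V$ with
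$$\Psi_u(B):=\langle u,\chi_B-\bar\chi\rangle+\sum_j(\phi(a_j)-\bar\phi_j)\ge\langle u,b\rangle-\eta .$$
Round $u$ and $\phi$ towards zero to multiples of $n^{-2}$. This leaves $e^{O(m\ell)}$ choices of $(u,\phi,V)$, for which we prove the inequality with $\eta/2$ in place of $\eta$.

Write $u=u'+u''$, where $u''$ keeps the entries of absolute value above $\eta^{-3}n^{-1/2}$. Then $|u''|_1\le\eta^3\sqrt n$, so $\langle u,b\rangle\le\tau|u'|+\eta^2$. If $|u'|\le\eta^2$ we are done, since $\Psi_u$ has mean zero on $V$.

Otherwise let $\mathcal B=\{B\in V:\Psi_{u''}(B)\ge-\eta/4\}$. This family is determined by the points in the support of $u''$. On $V$, the function $\Psi_{u''}$ has mean zero, and by (iii) its variance is at most $n^{o(1)}$. The one-sided Chebyshev inequality gives $|\mathcal B|\ge n^{s-o(1)}$. Lemma 7, applied to $u'/|u'|$, provides $B\in\mathcal B$ with $\langle u',\chi_B\rangle\ge\tau|u'|$. By (10), $|\langle u',\bar\chi\rangle|\le n^{-1/2+o(1)}$. So $B$ is as required.

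For the last claim, suppose that $J$ disjoint sets satisfy $|\langle f,\chi_B\rangle|>\eta m$. Add their vectors with suitable signs. By (i), $(J\eta m)^2\le m(CJm+J^2n^{2/3})$, so $J=O(\eta^{-2})$. The same holds for $\chi_B^2-1$. Thus some $O(\eta^{-2})$ variables meet all exceptional sets. By the bound on the marginals, $B$ avoids these variables with probability $1-O(\eta)$. □

The variables set aside will be used to correct small errors.

**Lemma 9** *With high probability, for every $b\in\mathbb R^m$ there is a read-once multilinear quadratic neuron $p'$ on $D_1\cup D_2$ with $|p'-b|_\infty\le\ell^2|b|/\sqrt n$.*

**Proof.** Let $\Gamma^j_{ii'}$ and $\bar z_j(i)$ be the averages of $z_a(i)z_a(i')$ and $z_a(i)$ over $D_j$. Put $\Sigma_{ii'}=\Gamma^1_{ii'}\Gamma^2_{ii'}$. By (iv), the diagonal entries of $\Sigma$ are $1+o(1)$.

Consider the expected trace of the fourth power of the off-diagonal part. A closed walk on four distinct indices contributes $n_0^{-6}$, and each of the $O(m^3)$ other walks contributes $O(n^{-4})$. The total is $o(1)$. So with high probability $\Sigma$ is within $o(1)$ of the identity in operator norm.

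Put $\lambda=\Sigma^{-1}b$, and let $w_{aa'}=\langle\lambda,z_az_{a'}\rangle$ for $(a,a')\in D_1\times D_2$. The average of $w_{aa'}z_az_{a'}$ is $b$, the average of $w_{aa'}^2$ is at most $2|b|^2$, and $|w_{aa'}|\le C\sqrt m|b|$. For a uniformly random bijection $a\mapsto a^*$ from $D_1$ to $D_2$, let
$$p'=n_0^{-1}\sum_{a\in D_1}w_{aa^*}(x_ax_{a^*}-\mu^2).$$
By (ii) and (iv),
$$\mathbb Ep'(i)-b_i=\mu\sum_{i'}\lambda_{i'}\big(\Gamma^1_{ii'}\bar z_2(i')+\Gamma^2_{ii'}\bar z_1(i')\big)=O(\ell|b|/\sqrt n).$$
Bernstein's inequality for permutations [3, Ch. 4] states that a sum $\sum_aA_{aa^*}$ deviates from its mean by $t$ with probability at most
$$4\exp\Big(-ct^2\Big/\Big(n_0^{-1}\sum A_{aa'}^2+t\max|A_{aa'}|\Big)\Big).$$
Taking $t=C\ell^{3/2}|b|/\sqrt n$, we find one bijection that works for all $i$. □

The last lemma explains why five reads behave differently from three. Prescribing the marginals of variables with constant sum is known as complete mixability [17].

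**Lemma 10** *Let $\theta=0$ and $k\notin\{1,3\}$. There are random times $T_1,\dots,T_k$, each with density $K/(2\ln2)$, and random signs $\sigma_1,\dots,\sigma_k$, each fair and independent of the times, such that $\sum_q\sigma_qK(T_q)^{-1/2}=0$.*

**Proof.** For $k=2$ take equal times and opposite signs. Every $k\notin\{1,3\}$ is a sum of twos and at most one five, so it remains to treat $k=5$. We may permute the tuple at random and multiply it by a fair sign. Hence only the average of the five laws of the absolute values matters.

Let $X$ have density $5x^4$ on $[0,1]$. Let $(\lambda_1,\lambda_2,\lambda_3)$ be independent of $X$ and uniform on the probability simplex. The tuple
$$\big(X,\ X,\ -X(1-\lambda_1),\ -X(1-\lambda_2),\ -X(1-\lambda_3)\big)$$
has sum zero. Its absolute values have average density $\frac25\cdot5x^4+\frac35\cdot\frac{10}3(x-x^4)=2x$. So the square of a random entry is uniform on $[0,1]$. By scaling we obtain every mixture of uniform laws on intervals $[0,c]$, that is, every law with a decreasing density.

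It therefore suffices to show that $1/K(T_1)$ has a decreasing density. At $1/K(t)$ this density is proportional to $K^3/K'=-2/(K^{-2})'$. So we must show that $K^{-2}=(1-t)r^{-2}$ is convex.

By (4), $(\ln R)'(x)$ is the mean of $u^2/2$ under a decreasing density on $[0,1]$. It thus lies in $(0,\frac16]$. Its derivative is minus a variance, so $R''\le R'/6$. Gaussian integration by parts gives
$$r''=\mathbb E[G^4R''(tG^2)]\le\tfrac16\mathbb E[G^4R'(tG^2)]=\tfrac16(3r'+2tr''),$$
whence $r''\le\frac34r'$. Finally,
$$(K^{-2})''=4r'r^{-3}+(1-t)\big(6r'^2r^{-4}-2r''r^{-3}\big)>0. \qquad\square$$

**Proof of Theorem 5.** Put $\theta=(1+\varepsilon)\rho$ in case (a) and $\theta=0$ in case (b). Let $K$ be the corresponding energy and $\gamma=\gamma(\theta)$. Choose $\varepsilon$ so small that $(1+\varepsilon)^2\alpha\gamma<(1-\varepsilon)^2h$. Define the decreasing function $w(t)>0$ by
$$w(t)^2=\frac{2\gamma(1+\varepsilon)s}{kn'K(t)}.$$
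For large $n$ it satisfies
$$(1+\varepsilon)\,mK(t)w(t)^2\le\tau^2. \tag{11}$$

Let $\kappa=\ell^{-A_1}$, $\zeta=\ell^{-A_2}$ and $\Delta\sim\ell^{-A_3}$, where the constants $A_1,A_2,A_3$ are chosen large in this order. Divide $[0,t_1]$, where $t_1=1-\zeta^2$, into *epochs* of length $\Delta$.

Fix a sample satisfying Lemmas 6, 8 and 9, and an arbitrary dichotomy $y$. We describe a randomized construction that induces $y$ with high probability. All probabilities below refer to this construction.

*Step 1: fixing the weights in advance.* For an epoch $J$ with right endpoint $t$, let $w_J$ be the largest number at most $w(t)$ for which $N_J=\Delta/(2kw_J^2)$ is an integer. By (3), $w_J$ agrees with $w$ on $J$ up to a factor $1+O(\Delta\zeta^{-4})$.

Each variable in $D_0$ independently draws $k$ times $T_q$ with density $K/(2\gamma)$ and $k$ fair signs $\sigma_q$. In case (a) these are all independent. In case (b) they come from Lemma 10. The $q$-th occurrence of the variable receives the weight $\sigma_qw_J$ if $T_q\in J$, and $\sigma_qw(T_q)$ if $T_q>t_1$. It also receives a uniformly random side in $\{1,\dots,s\}$.

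The occurrences with the same epoch, index $q$ and sign form a *pool*. Each epoch has $2k$ pools, and no variable appears twice in a pool. With high probability, every side of every pool of epoch $J$ has $(1+\varepsilon+o(1))N_J$ members. Note that $N_J\ge c\Delta n$.

Let $\bar w_a$ be the sum of the $k$ weights of variable $a$, and put
$$\Lambda=\mu^{s-1}v^{-1}\sum_{a\in D_0}\bar w_az_a .$$
This will be the linear part of the neuron. Its coefficients are independent, identically distributed, symmetric and $O(n^{-1/2})$. In both cases their variances sum to $\theta+O(\Delta\zeta^{-4})$. With high probability $|\Lambda|_\infty\le\ell$, and
$$\Big|\frac1m\sum_if(y_i\Lambda(i))-\mathbb Ef(Y_0)\Big|\le C\sqrt\Delta\,\zeta^{-2} \tag{12}$$
for all 1-Lipschitz $f$ bounded by 1.

To prove (12), first let $f$ and its first three derivatives be bounded by $n^{o(1)}$. Apply Lindeberg's replacement argument to single points and to pairs of points, using (iv). The average in (12) then has variance at most $n^{-1/2+o(1)}$, and its mean is within $n^{-1/2+o(1)}$ of the Gaussian mean with the above variance. Now apply Chebyshev's inequality to the $n^{o(1)}$ members of a smooth partition of unity of mesh $\eta$ on $[-\ell,\ell]$.

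*Step 2: choosing the monomials.* Let $F_t=\zeta+\Phi_t$ and $\beta_t=(\ln F_t)'\ge0$. On $[0,t_1]$, the function $\beta$ and its derivatives of any fixed order are at most $\zeta^{-C}$ in absolute value. Let $\tilde Y$ be the diffusion with drift $\beta$ started at $Y_0$. Its density with respect to Brownian motion is $F_t(\tilde Y_t)/F_0(Y_0)$, so
$$\mathbb E\beta_t(\tilde Y_t)^2=\mathbb E\frac{\Phi_t'(Y_0+W_t)^2}{F_t(Y_0+W_t)F_0(Y_0)}\le K(t). \tag{13}$$

We maintain a clock $t$ and a vector $S\in\mathbb R^m$, starting from $t=0$ and $S=y\Lambda$. The pools are processed epoch by epoch, with $N_J$ steps for each pool of epoch $J$.

In a step for a pool of weight $\sigma w$, put $b=\sigma wy\beta_t(S)$. If $|b|>\tau$, abort. Otherwise apply Lemma 8 to $b$ and the unused members of the $s$ sides of the pool. This is possible since each side retains at least $c\Delta n$ members and $|b|_\infty=\tilde O(n^{-1/2})$. Draw $B$ from $\pi$ and mark its occurrences as used. With $\xi=\sigma y\chi_B$, update
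$$S\leftarrow S+w(\xi-\mathbb E_\pi\xi)+w^2\beta_t(S),\qquad t\leftarrow t+w^2 .$$
Each epoch advances the clock by exactly $\Delta$.

At the end put $p=\Lambda+\sum\sigma w\chi_B$, the sum being over all steps. By (1), $p$ consists of a constant, the chosen monomials $x_B$, and linear monomials in variables that have an unused occurrence. Hence $p\in\mathcal N$.

*Step 3: the entries of $S$ follow the diffusion.* Fix a clock value $t^*$ and a function $g$ that is bounded by $\zeta^{-C}$ together with its first four derivatives. Let
$$f_t(x)=\mathbb E[g(\tilde Y_{t^*})\mid\tilde Y_t=x]=F_t(x)^{-1}\,\mathbb E[(gF_{t^*})(x+W_{t^*-t})].$$
This function obeys bounds of the same form, and it solves $\partial_tf+\frac12f''+\beta f'=0$. By Taylor's formula, one step changes $\frac1m\sum_if_t(S_i)$ by
$$\frac wm\big\langle f_t'(S),\,\xi-\mathbb E_\pi\xi\big\rangle+\frac{w^2}{2m}\big\langle f_t''(S),\,(\xi-\mathbb E_\pi\xi)^2-1\big\rangle+\tilde O(w^3).$$

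By Lemma 8 and (10), $|\mathbb E_\pi\xi|=\tilde O(1)$. The first two terms are always $\tilde O(w)$ and $\tilde O(w^2)$. By the last part of Lemma 8, they are $\tilde O(\eta w)$ and $\tilde O(\eta w^2)$ with conditional probability $1-O(\eta)$. The first has conditional mean zero. Since $\sum w^2\le1$, both the conditional means and the conditional variances of the changes add up to $\tilde O(\eta)$.

Bernstein's inequality for martingales [3, Ch. 3] shows that the total change is at most $\eta^{1/3}$, except with probability smaller than every power of $1/n$. Combine this with (12) and take $A_3$ large. If the process reaches $t^*$, then at that time
$$\Big|\frac1m\sum_ig(S_i)-\mathbb Eg(\tilde Y_{t^*})\Big|\le\zeta. \tag{14}$$
Apply (14) with $g=\beta_{t^*}^2$ at each of the $O(n)$ clock values. By (13) and (11), $|b|^2\le mw(t^*)^2(K(t^*)+\zeta)\le\tau^2$. So with high probability the process never aborts.

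*Step 4: $S$ is close to $yp$.* Consider the average $\bar z_j(i)$ over the unused part $V_j$ of a side. Initially it is $\tilde O(n^{-1/2})$, by (iv) and Hoeffding's inequality. A step changes it by $O(1/|V_j|)$. The conditional mean of the change is $O(\eta/|V_j|)$, because $\pi_j$ is nearly uniform. Throughout, $|V_j|\ge cN_J$.

By Azuma's inequality, with high probability $|\bar z_j|_\infty=O(\eta)$ at all times. Then (10) gives $|\bar\chi|=\tilde O(\eta)$, and therefore
$$|yp-S|\le\sum w\,|\mathbb E_\pi\chi_B-b|=\tilde O(\eta\sqrt n). \tag{15}$$

*Step 5: correcting the remaining points.* We have $F_{t_1}(x)=\zeta+\Phi(x/\zeta)$. So for $x\ge0$, the conditional probability of $\tilde Y_{t_1}\le x$ given $Y_0$ is at most $C(\zeta+x)/\Phi(Y_0)$. Since $\Pr(\Phi(Y_0)\le\lambda)\le C\lambda^c$, we obtain $\Pr(\tilde Y_{t_1}\le x)\le C(\zeta+x)^c$.

Apply (14) to indicator functions smoothed over a width $\kappa$. For large $A_1$ and $A_2$, at most $m\ell^{-6}$ entries of the final $S$ are below $\kappa$, and at most $m\kappa^2\ell^{-8}$ are below $-\kappa$. Since $\beta\ge0$, Azuma's inequality shows that with high probability none is below $-2\ell$.

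Together with (15), this shows that the deficit $b'=\max(\kappa-yp,0)$ satisfies $|b'|=O(\kappa\sqrt n\,\ell^{-5/2})$. Lemma 9 gives a neuron $p'$ on $D_1\cup D_2$ with $|p'-yb'|_\infty<\kappa$. Then $p+p'\in\mathcal N$, and all entries of $y(p+p')$ are positive. As $y$ was arbitrary, the sample is shattered. □

Since $\rho=0$ exactly when $\mu=0$, Theorems 1 and 5 combine as follows.

**Corollary 11** *Samples of every load $\alpha<h/\ln2$ are shattered by $\mathcal N$ with high probability if and only if $\mu=0$ or $k\notin\{1,3\}$. In these cases the sharp threshold is $(1-1/s)kn\log n$ points. For $k=1$ and any $\mu$, the sharp threshold is*
$$\frac{(1-1/s)\,n\log n}{\mathbb E[-\log\Phi(\sqrt\rho\,G)]}.$$

For uniform inputs from $\{0,1\}$ we have $\rho=s/(2^s-s-1)$. The example in the introduction uses the numerical value $\gamma(2)\approx1.292$.

We finally return to the classes of [12], where the total degree is unrestricted. As observed there, for fixed $k$ and individual degree $d$ the number of structures is at most $n^{kn+o(n)}$. So for fixed $\varepsilon>0$, only $o(2^m)$ dichotomies are induced on any set of $m=\lceil(1+\varepsilon)kn\log n\rceil$ points. In the other direction, $h/\gamma(\rho)\to k/\ln2$ as $s\to\infty$, and Theorem 5(a) applies.

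**Corollary 12** *For fixed $k$ and $d$, the class of read-$k$ neurons on $n$ inputs with individual degree $d$ has VC dimension $(1+o(1))kn\log n$. For every $\nu$ as above and every $\varepsilon>0$, it shatters a sample of $(1-\varepsilon)kn\log n$ points with high probability.*

## 5 Conclusions

The super-linear VC dimension of sparse higher-order neurons does not depend on specially designed points. When the degree is unrestricted, random points attain it, leading constant included. At a fixed degree $s$, each occurrence of a variable can store $(1-1/s)\log n$ labels. Biased inputs reduce this amount exactly when variables may occur at most once or at most three times.

For $k=3$ and $\mu\ne0$ we have not determined the threshold. Our results show that samples are shattered at loads below $h/\gamma(\rho)$, and that they are not shattered at some load strictly below $h/\ln2$. The exact value should reflect a compromise between cancelling the linear part and keeping the weights even. It would also be useful to know whether a local rewiring rule can approach these capacities, since our construction solves a convex program for every monomial it adds.
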